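\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Pd}{\mathbb{P}_{\mathrm{data}}}
\newcommand{\Rw}{R^{\mathrm{worst}}}
\newcommand{\Rp}{R^{\mathrm{prop}}}
\newcommand{\CH}{C_{\mathrm{H}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Gradient-Penalty Approximation for Wasserstein
Distributionally Robust Optimization,\\ with the Boundary Term It Needs}
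\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein distributionally robust optimization (WDRO) judges a model by its
largest risk over a Wasserstein ball of radius $\alpha_n$ about the data. The
main theorem of \citet{kwon2020} asserts that, on a bounded open sample space
and for a loss with $k$-H\"older gradient, this quantity equals a
gradient-penalized empirical risk up to $O_p(\alpha_n^{1+k})$. We show that the
assertion is false as printed, because data close to the boundary cannot be
moved freely. Under exactly the original hypotheses, we prove the theorem with
one additional error term that measures the mass of a boundary layer. The proof
takes less than a page and uses neither strong duality nor exponential
concentration. It gives the printed rate whenever the layer of width $t$ has
mass $O(t^k)$. On convex sample spaces this condition is also necessary for
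that rate to hold for all losses and radii. The results extend to locally
perturbed data and lead to short proofs of risk consistency.
\end{abstract}

\section{Introduction}

A learner is given a class $\cH$ of losses on a sample space $\cZ$ and looks
for a member whose risk
\[
R(\Pd,h):=\int h\,d\Pd
\]
is small. Only independent draws $z_1,\dots,z_n$ from $\Pd$ are available, and
empirical risk minimization substitutes their empirical distribution $\bP_n$
for $\Pd$. Wasserstein distributionally robust optimization (WDRO) guards
against the error of this substitution. It minimizes the local worst-case risk
$\Rw_{\alpha_n,p}(\bP_n,h)$, the supremum of the risk over distributions on
$\cZ$ within $p$-Wasserstein distance $\alpha_n$ of $\bP_n$.

This supremum is hard to compute, so one wants an explicit substitute. The main
theorem of \citet{kwon2020}, a paper we call KKWP, states that
\begin{equation}\label{eq:claim}
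\bigl|R(\bP_n,h)+\alpha_n\norm{\nabla h}_{\bP_n,p^*}
-\Rw_{\alpha_n,p}(\bP_n,h)\bigr|=O_p(\alpha_n^{1+k})
\end{equation}
whenever $\cZ$ is bounded and open, $\nabla h$ is $k$-H\"older and not
$\Pd$-almost surely zero, $p>1+k$, and $\alpha_n\to0$. This is their Theorem~1.
Their Theorem~4 extends it to perturbed data, and their other four theorems are
risk bounds derived from it.

Our purpose is a simple proof of this result. The printed statement cannot be
proved, since \eqref{eq:claim} already fails for a linear loss on an interval
(Example~\ref{ex:approx}). What does hold under the same hypotheses is
\eqref{eq:claim} with the extra term $\alpha_n m(K\alpha_n)$, where $K$ is a
constant and $m(t)$ is the probability that an observation lies within distance
$t$ of the boundary (Theorem~\ref{thm:approx}). The term is absorbed if
$m(t)=O(t^k)$. For convex $\cZ$, this covers every data distribution for which
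the printed theorem is true (Proposition~\ref{prop:converse}).

Section~\ref{s:wdro} contains these results and the risk bounds, and
Section~\ref{s:perturbed} treats perturbed data. Our Theorems~1--6 are numbered
to match those of KKWP. Table~\ref{t:summary} compares the proofs. Ours are in
Appendix~\ref{s:proofs}, where Sections~\ref{s:proof_det} and
\ref{s:proof_approx} make up the whole proof of the main theorem.

\begin{table}[t]
\caption{Ingredients of the proofs, apart from the mean value theorem and
elementary norm inequalities, which both papers use.}
\label{t:summary}
\centering\small
\medskip
\begin{tabular}{lp{6.6cm}p{5.4cm}}
\toprule
Theorems & KKWP & This paper\\
\midrule
1 and 4 & Strong duality, an interpolation lemma, case analysis of the dual
multiplier, an explicit displacement, McDiarmid's inequality &
An explicit displacement, the law of large numbers, Markov's inequality\\[3pt]
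2 and 5 & Theorem 4, entropy of H\"older classes, the deviation bounds of
\citet{lee2018} & Proposition~\ref{prop:det}, Dudley's inequality\\[3pt]
3 and 6 & Theorem 4, part of the proof of Theorem 5, symmetrization &
Symmetrization\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}

The gradient-penalty approximation for smooth losses on $\bR^d$ goes back to
the 2017 version of \citet{gao2024}, whose argument KKWP adapt.
\citet[Theorem~2]{bartl2021} obtain the first-order term by working directly
with couplings. They consider a fixed center on a closed convex set whose
boundary has measure zero, and their remainder is $o(\alpha)$. See also
\citet[Theorem~8.7]{kuhn2025}. Explicit remainders appear in
\citet[Lemma~2]{gao2023} and, by the coupling method, in
\citet[Lemma~2.5]{liu2025}. Those two estimates have no boundary term, so they
do not carry over to an arbitrary distribution on a bounded open set.

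The core of our proof, a Taylor expansion along a coupling followed by
H\"older's inequality and its equality case, belongs to these authors, and we
claim nothing new on $\bR^d$. As we recall it, the proof of \citet{bartl2021}
also leaves a boundary layer unmoved, letting first the radius and then the
width of the layer tend to zero. We take the width proportional to the radius.
This replaces the two limits by one inequality valid for every center and
radius, as is needed when the center $\bP_n$ changes with $n$. Our boundary
condition resembles Assumption~3 of \citet{gao2024}, which limits the mass near
the nonsmooth points of a loss. We are not aware of an earlier counterexample
to \eqref{eq:claim}, or of an earlier form of
Proposition~\ref{prop:converse}.

For risk consistency, \citet{lee2018} bound the excess worst-case risk of the
exact WDRO solution, and KKWP inherit the term $\alpha_n^{1-p}/\sqrt n$ from
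them. \citet{liu2025} use covers that control functions and gradients together.
We need to cover only the losses, because we replace the gradient norm by the
largest increase of the loss over a small ball. That quantity is familiar from
adversarial learning; see, for example, \citet[Definition~3]{chu2026}.

\subsection{Notation}

We fix any norm $\norm{\cdot}$ on $\bR^d$, with dual norm $\norm{\cdot}_*$ and
closed balls $\mathcal B(M)=\{z:\norm z\le M\}$. We write $p^*=p/(p-1)$,
$a\vee b=\max\{a,b\}$, $\bP f=\int f\,d\bP$, and
$\norm{g}_{\bP,r}=(\bP\norm{g}_*^r)^{1/r}$. The Borel probability measures on
$\cZ$ form the set $\cP(\cZ)$. The notation $B_n=O_p(a_n)$ means that $B_n/a_n$
is bounded in probability. As in KKWP, minimizers over $\cH$ are assumed to
exist. Outer expectations are understood where measurability is in doubt.

\section{Preliminaries}

Throughout, $\cZ\subset\bR^d$ is bounded and open, $\Pd\in\cP(\cZ)$, and
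$k\in(0,1]$. Losses are defined on the bounded open convex set
$\Omega=\mathrm{Conv}(\cZ)+\mathcal B(M)$, where $M=0$ until
Section~\ref{s:perturbed}.

\begin{definition}[Local worst-case risk]
Let $\mathcal W_p(\bP,\bQ)$ be the infimum of $(\bE\norm{Y-X}^p)^{1/p}$ over
pairs with $X\sim\bP$ and $Y\sim\bQ$. For $\bP\in\cP(\cZ)$ and $\alpha>0$, set
\[
\Rw_{\alpha,p}(\bP,h):=\sup\{R(\bQ,h):\bQ\in\cP(\cZ),\
\mathcal W_p(\bP,\bQ)\le\alpha\}.
\]
\end{definition}

Call a pair of random vectors $(X,U)$ \emph{feasible} if $X\sim\bP$,
$\bE\norm U^p\le1$, and $X+\alpha U\in\cZ$ almost surely. The infimum defining
$\mathcal W_p$ is attained \citep[Theorem~4.1]{villani2009}, so the definition
reads
\begin{equation}\label{eq:primal}
\Rw_{\alpha,p}(\bP,h)=\sup\{\bE h(X+\alpha U):(X,U)\text{ feasible}\}.
\end{equation}

A loss $h:\Omega\to\bR$ is \emph{$(\CH,k)$-smooth} if it is differentiable and
$\norm{\nabla h(y)-\nabla h(z)}_*\le\CH\norm{y-z}^k$ on $\Omega$. Its gradient
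is then bounded, because $\Omega$ is bounded. The mean value theorem gives
\begin{equation}\label{eq:taylor}
|h(y)-h(z)-\ip{\nabla h(z)}{y-z}|\le\CH\norm{y-z}^{1+k},\qquad y,z\in\Omega.
\end{equation}

Two textbook inequalities are used for the risk bounds only. Let $\cF$ be a
class of Borel functions with $|f|\le B$. Its entropy integral is
$\mathfrak C(\cF)=\int_0^\infty\sqrt{\log\mathcal N(u,\cF,\norm{\cdot}_\infty)}\,du$,
where $\mathcal N$ is the covering number. Its Rademacher complexity is
$\mathfrak R_n(\cF)=\bE\sup_{f\in\cF}|n^{-1}\sum_i\sigma_if(z_i)|$, where the
$\sigma_i$ are independent uniform signs. With a universal constant $c_0$,
\begin{align}
\bE\sup_{f\in\cF}|(\bP_n-\Pd)f|&\le c_0\,(\mathfrak C(\cF)+B)/\sqrt n,
\label{eq:dudley}\\
\bE\sup_{f\in\cF}|(\bP_n-\Pd)f|&\le2\,\mathfrak R_n(\cF).\label{eq:sym}
\end{align}
The first is Dudley's inequality, which applies because the empirical process
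is sub-Gaussian in the uniform norm by Hoeffding's inequality. The second is
symmetrization. See \citet[Corollary~2.2.8 and Lemma~2.3.1]{vdv1996}.

\section{Gradient-penalized WDRO and risk consistency}\label{s:wdro}

We denote the surrogate proposed by KKWP and its error by
\[
\Rp_{\alpha,p}(\bP,h):=R(\bP,h)+\alpha\norm{\nabla h}_{\bP,p^*},\qquad
\Delta_\alpha(\bP,h):=\Rp_{\alpha,p}(\bP,h)-\Rw_{\alpha,p}(\bP,h).
\]
Section~\ref{s:approx} bounds the error, Section~\ref{s:risk} studies the
minimizer of the surrogate, and Section~\ref{s:examples} gives the
counterexamples.

\subsection{Approximating the local worst-case risk}\label{s:approx}

The boundary layer of width $t$ and its mass are
\[
\partial_t\cZ:=\{z\in\cZ:\mathrm{dist}(z,\bR^d\setminus\cZ)\le t\},\qquad
m(t):=\Pd(\partial_t\cZ).
\]
Since $\cZ$ is open, $m(t)\to0$ as $t\downarrow0$. The \emph{boundary
condition} asks for a rate:
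\begin{equation}\label{eq:B}\tag{B}
m(t)=O(t^k)\quad\text{as }t\downarrow0.
\end{equation}
We assume it only where we say so. The main theorem rests on one deterministic
inequality.

\begin{proposition}\label{prop:det}
Let $h$ be $(\CH,k)$-smooth with $\norm{\nabla h}_*\le L$. Let $\bP\in\cP(\cZ)$,
$\alpha>0$, and $p\in[1+k,\infty)$. If $\norm{\nabla h}_{\bP,p^*}\ge c>0$ and
$K=(L/c)^{p^*-1}$, then
\[
-\CH\alpha^{1+k}\le\Delta_\alpha(\bP,h)
\le\CH\alpha^{1+k}+LK\alpha\,\bP(\partial_{K\alpha}\cZ).
\]
\end{proposition}

\begin{theorem}[Approximation]\label{thm:approx}
Let $0<\alpha_n\to0$ and $p\in[1+k,\infty)$. Let $h$ be $(\CH,k)$-smooth with
$\Pd\norm{\nabla h}_*\ge C_\nabla>0$. Put $L=\sup_\Omega\norm{\nabla h}_*$ and
$K=(2L/C_\nabla)^{p^*-1}$. Then
\[
\bigl|\Rp_{\alpha_n,p}(\bP_n,h)-\Rw_{\alpha_n,p}(\bP_n,h)\bigr|
=O_p\bigl(\alpha_n^{1+k}\vee\alpha_nm(K\alpha_n)\bigr).
\]
In particular, the error is always $o_p(\alpha_n)$, and \eqref{eq:claim} holds
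under \eqref{eq:B}.
\end{theorem}

\begin{remark}
Condition \eqref{eq:B} holds if $\Pd$ is concentrated on a compact subset of
$\cZ$. This includes data with finitely many states, the motivating case in
KKWP. It also holds, for every $k$, if $\cZ$ is convex and $\Pd$ has a bounded
density. Indeed, let $\cZ$ contain a ball of radius $r$ about $z_0$. For
$t/r<s<1$, the subset $(1-s)\cZ+sz_0$ of $\cZ$ misses $\partial_t\cZ$. Hence the
layer occupies a fraction at most $1-(1-t/r)^d\le dt/r$ of the volume.
\end{remark}

On convex sample spaces no weaker condition on $\Pd$ suffices.

\begin{proposition}[Necessity of the boundary condition]\label{prop:converse}
Let $\cZ$ be convex and $p\in(1,\infty)$. If \eqref{eq:B} fails, then
\eqref{eq:claim} fails for some linear loss with $\norm{\nabla h}_*=1$ and some
positive sequence $\alpha_n\to0$.
\end{proposition}

\subsection{Risk consistency of the penalized estimator}\label{s:risk}

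Let $\hat h_n$ minimize $\Rp_{\alpha_n,p}(\bP_n,\cdot)$ over $\cH$. Its quality
is measured by the two excess risks
\begin{align*}
\cE^{\mathrm{worst}}_{\alpha_n,p}(g)&:=\Rw_{\alpha_n,p}(\Pd,g)
-\inf_{h\in\cH}\Rw_{\alpha_n,p}(\Pd,h),\\
\cE(g)&:=R(\Pd,g)-\inf_{h\in\cH}R(\Pd,h).
\end{align*}

\begin{theorem}[Excess worst-case risk]\label{thm:worst}
Let $0<\alpha_n\to0$ and $p\in[1+k,\infty)$. Let $\cH$ be a uniformly bounded
class of $(\CH,k)$-smooth, $L$-Lipschitz losses, each with
$\Pd\norm{\nabla h}_*\ge C_\nabla>0$. With $K=(2L/C_\nabla)^{p^*-1}$,
\[
\cE^{\mathrm{worst}}_{\alpha_n,p}(\hat h_n)
=O_p\Bigl(\frac{\mathfrak C(\cH)\vee1}{\sqrt n}\vee\alpha_n^{1+k}
\vee\alpha_nm(K\alpha_n)\Bigr).
\]
\end{theorem}

The rate stated by KKWP is
\begin{equation}\label{eq:claim2}
\frac{\mathfrak C(\cH)\vee\alpha_n^{1-p}}{\sqrt n}\vee\log(n)\,\alpha_n^{1+k}.
\end{equation}
Under \eqref{eq:B}, Theorem~\ref{thm:worst} improves it by removing both the
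divergent factor $\alpha_n^{1-p}$ and the logarithm. Without \eqref{eq:B}, the
rate \eqref{eq:claim2} can fail (Example~\ref{ex:risk}).

\begin{theorem}[Excess risk]\label{thm:risk}
In the setting of Theorem~\ref{thm:worst},
$\cE(\hat h_n)=O_p(\mathfrak R_n(\cH)\vee\alpha_n)$.
\end{theorem}

This implies Theorem~3 of KKWP as printed, with no boundary condition.

\subsection{Examples}\label{s:examples}

In both examples $\cZ=(0,1)$, $k=1$, $p=3$, $\alpha_n=n^{-1/8}$, and
$\Pd((0,t])=\sqrt{2t}$ for $0<t\le1/2$. This distribution has mean $1/6$. The
losses $h_\pm(z)=\pm(z-1/6)$ satisfy every hypothesis of KKWP. The calculations
are in Section~\ref{s:details}.

\begin{example}[Failure of the printed approximation rate]\label{ex:approx}
With probability tending to one,
\[
\Delta_{\alpha_n}(\bP_n,h_-)\ge\tfrac12(\alpha_n/3)^{3/2},
\]
whereas \eqref{eq:claim} asserts $O_p(\alpha_n^2)$. Theorem~\ref{thm:approx}
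gives the matching upper bound $O_p(\alpha_n^{3/2})$.
\end{example}

\begin{example}[Failure of the printed excess worst-case rate]\label{ex:risk}
For $\cH=\{h_+,h_-\}$, the excess worst-case risk of $\hat h_n$ is at least
$(\alpha_n/3)^{3/2}$ with probability tending to $1/2$. This is of order
$n^{-3/16}$, whereas \eqref{eq:claim2} is of order $n^{-1/4}\log n$.
\end{example}

\begin{remark}
The gap in KKWP is in Step~2 of the proof of their Theorem~4. There the
displaced sample points are taken to remain in $\cZ$ because $\cZ$ is open and
$\alpha_n\to0$. This is valid for a fixed sample. A growing sample, however, can
approach the boundary faster than $\alpha_n$ shrinks.
\end{remark}

\section{Locally perturbed data}\label{s:perturbed}

KKWP model Mixup, adversarial training and similar augmentations as follows.

\begin{definition}
The distribution $\bP_n'=n^{-1}\sum_i\delta_{z_i'}$ is
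\emph{$\beta_n$-locally perturbed} if $\norm{z_i'-z_i}\le\beta_n$ for every $i$.
\end{definition}

In this section $\bP_n'$ is such a distribution, $0\le\beta_n\to0$, and
$M\ge\sup_n\beta_n$, so that every $z_i'$ lies in $\Omega$. We let $\hat h_n'$
minimize $\Rp_{\alpha_n,p}(\bP_n',\cdot)$ over $\cH$.

\begin{theorem}[Approximation with perturbed data]\label{thm:approx2}
Under the hypotheses of Theorem~\ref{thm:approx},
\[
\bigl|\Rp_{\alpha_n,p}(\bP_n',h)-\Rw_{\alpha_n,p}(\bP_n,h)\bigr|
=O_p\bigl(\alpha_n^{1+k}\vee\beta_n\vee\alpha_nm(K\alpha_n)\bigr).
\]
Under \eqref{eq:B} this is the rate $O_p(\alpha_n^{1+k}\vee\beta_n)$ of KKWP.
\end{theorem}

\begin{remark}
The printed statement can also be repaired by enlarging the ball. Suppose that
$M>0$ and that the worst case is taken over distributions on the whole domain
$\Omega$ of the loss. The proof uses only that $\Omega$ is bounded, open and
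convex and contains the sample space and the points $z_i'$. It therefore applies
with $\Omega$ as the sample space. Then $m(t)=0$ for $t<M$, and the printed rate
holds for every $\Pd\in\cP(\cZ)$.
\end{remark}

\begin{theorem}[Excess worst-case risk with perturbed data]\label{thm:worst2}
Under the hypotheses of Theorem~\ref{thm:worst},
\[
\cE^{\mathrm{worst}}_{\alpha_n,p}(\hat h_n')
=O_p\Bigl(\frac{\mathfrak C(\cH)\vee1}{\sqrt n}\vee\alpha_n^{1+k}\vee\beta_n
\vee\alpha_nm(K\alpha_n)\Bigr).
\]
\end{theorem}

\begin{theorem}[Excess risk with perturbed data]\label{thm:risk2}
Under the hypotheses of Theorem~\ref{thm:worst},
$\cE(\hat h_n')=O_p(\mathfrak R_n(\cH)\vee\alpha_n\vee\beta_n)$.
\end{theorem}

Theorem~\ref{thm:risk2} implies Theorem~6 of KKWP, and Theorem~\ref{thm:worst2}
implies their Theorem~5 under \eqref{eq:B}. Taking $\bP_n'=\bP_n$ and
$\beta_n=\alpha_n^2$ in the two examples shows that their Theorems~4 and~5 fail
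as printed.

\section{Conclusion}

The gradient-penalty approximation on a bounded open set follows from one Taylor
estimate and one displacement, which leaves the points near the boundary where
they are. The cost of leaving them there cannot be avoided in general. On convex
sample spaces, the rate claimed by KKWP holds for all admissible losses and
radii exactly when $m(t)=O(t^k)$. On nonconvex sample spaces we have shown only
that this condition is sufficient.

\appendix

\section{Proofs}\label{s:proofs}

Theorems~\ref{thm:approx}--\ref{thm:risk} are the case $M=\beta_n=0$ of
Theorems~\ref{thm:approx2}--\ref{thm:risk2}, so we prove the latter. We write
$q=p^*$.

\subsection{Proof of Proposition~\ref{prop:det}}\label{s:proof_det}

Put $G=\norm{\nabla h}_{\bP,q}$. A feasible pair has $\bE\norm U^{1+k}\le1$,
because $1+k\le p$. Hence \eqref{eq:taylor} gives
\begin{equation}\label{eq:lin}
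\bigl|\bE h(X+\alpha U)-R(\bP,h)-\alpha\,\bE\ip{\nabla h(X)}{U}\bigr|
\le\CH\alpha^{1+k}.
\end{equation}
By H\"older's inequality, $\bE\ip{\nabla h(X)}{U}\le G$. With
\eqref{eq:primal}, this proves the left inequality.

For the right inequality, let $v(z)$ maximize $\ip{\nabla h(z)}{v}$ over
$\norm v\le1$,\footnote{For $\bP=\bP_n$ any choice will do. For general $\bP$,
take the maximizer of least Euclidean length. It is Borel in $z$, being the
pointwise limit as $\eta\downarrow0$ of the continuous maps
$z\mapsto\arg\max_{\norm v\le1}\{\ip{\nabla h(z)}{v}-\eta\norm v_2^2\}$.}
and set $u=(\norm{\nabla h}_*/G)^{q-1}v$. Since $(q-1)p=q$,
\[
\bP\norm u^p\le1,\qquad\bP\ip{\nabla h}{u}=G,\qquad\norm u\le K.
\]
Take $U=0$ if $X\in\partial_{K\alpha}\cZ$, and $U=u(X)$ otherwise. A point that
moves travels at most $K\alpha$, so it stays in $\cZ$ and the pair is feasible.
As $\ip{\nabla h}{u}\le LK$,
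\[
\bE\ip{\nabla h(X)}{U}\ge G-LK\,\bP(\partial_{K\alpha}\cZ).
\]
Inserting this in \eqref{eq:lin} and using \eqref{eq:primal} finishes the
proof. \qed

\subsection{Proof of Theorem~\ref{thm:approx2}}\label{s:proof_approx}

By the law of large numbers,
$\norm{\nabla h}_{\bP_n,q}\ge\bP_n\norm{\nabla h}_*\ge C_\nabla/2$ with
probability tending to one. On this event Proposition~\ref{prop:det} applies to
$\bP_n$ with $c=C_\nabla/2$. The variable $\bP_n(\partial_{K\alpha_n}\cZ)$ has
mean $m(K\alpha_n)$, so Markov's inequality gives
\[
\Delta_{\alpha_n}(\bP_n,h)
=O_p\bigl(\alpha_n^{1+k}\vee\alpha_nm(K\alpha_n)\bigr).
\]
Moving $z_i$ to $z_i'$ changes $h$ by at most $L\beta_n$ and $\nabla h$ by at
most $\CH\beta_n^k$. By Minkowski's inequality,
\begin{equation}\label{eq:perturb}
\bigl|\Rp_{\alpha_n,p}(\bP_n',h)-\Rp_{\alpha_n,p}(\bP_n,h)\bigr|
\le L\beta_n+\CH\alpha_n\beta_n^k=O(\alpha_n^{1+k}\vee\beta_n),
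\end{equation}
where we used $\alpha_n\beta_n^k\le(\alpha_n\vee\beta_n)^{1+k}$. Adding the two
estimates proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:converse}}

[Step 1] We bound the error from below for a linear loss $h_a=\ip{a}{\cdot}$
with $\norm a_*=1$. Let $\varepsilon=1/(4q)$ and define the relatively closed
set
\[
E_a:=\{z\in\cZ:\ip{a}{y-z}\le\varepsilon\alpha+\varepsilon\norm{y-z}
\text{ for all }y\in\cZ\}.
\]
For a feasible pair put $T=1/q+\norm U^p/p$, so that $\bE T\le1$. Young's
inequality gives $\ip aU\le\norm U\le T$. When $X\in E_a$, the choice
$y=X+\alpha U$ gives the better bound
\[
\ip aU\le\varepsilon+\varepsilon T\le2\varepsilon+\norm U^p/p=T-2\varepsilon.
\]
Thus $\bE\ip aU\le1-2\varepsilon\bP(E_a)$. By \eqref{eq:primal},
\begin{equation}\label{eq:lower}
\Delta_\alpha(\bP,h_a)\ge2\varepsilon\alpha\,\bP(E_a)
\qquad\text{for all }\bP\in\cP(\cZ).
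\end{equation}

[Step 2] Fix a finite $\varepsilon$-net $A$ of the unit sphere of
$\norm{\cdot}_*$. We show that the sets $E_a$, $a\in A$, cover
$\partial_{\varepsilon\alpha}\cZ$. Given $z$ in this layer, pick $b\notin\cZ$
with $\norm{b-z}\le\varepsilon\alpha$. As $\cZ$ is open and convex, there is
$\nu$ with $\norm\nu_*=1$ and $\ip{\nu}{y-b}\le0$ for all $y\in\cZ$. Then
$\ip{\nu}{y-z}\le\varepsilon\alpha$ on $\cZ$, so $z\in E_a$ for any $a\in A$
with $\norm{a-\nu}_*\le\varepsilon$. Summing \eqref{eq:lower} over $A$ yields
\begin{equation}\label{eq:sum}
\sum_{a\in A}\Delta_\alpha(\bP,h_a)
\ge2\varepsilon\alpha\,\bP(\partial_{\varepsilon\alpha}\cZ).
\end{equation}

[Step 3] If \eqref{eq:B} fails, there are $t_j\downarrow0$ with
$m(t_j)\ge jt_j^k$. Choose $n_1<n_2<\cdots$ with $n_jm(t_j)\ge j$, and set
$\alpha_n=t_j/\varepsilon$ for $n_j\le n<n_{j+1}$. For such $n$, Chebyshev's
inequality gives $\bP_n(\partial_{t_j}\cZ)\ge m(t_j)/2$ with probability at
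least $1-4/j$. On that event \eqref{eq:sum} gives
\[
\sum_{a\in A}\Delta_{\alpha_n}(\bP_n,h_a)\ge j\,(\varepsilon\alpha_n)^{1+k}.
\]
The sum is therefore not $O_p(\alpha_n^{1+k})$. Since $A$ is finite and does not
depend on $n$, the same is true of one of its terms. \qed

\subsection{Proof of Theorem~\ref{thm:worst2}}

We may assume $\mathfrak C(\cH)<\infty$. Write $\alpha=\alpha_n$, and let $r_n$
be the claimed rate.

[Step 1] Since $\hat h_n'$ is a minimizer,
\[
\cE^{\mathrm{worst}}_{\alpha,p}(\hat h_n')
\le2\sup_{h\in\cH}\bigl|\Rp_{\alpha,p}(\bP_n',h)-\Rw_{\alpha,p}(\Pd,h)\bigr|.
\]
Apply Proposition~\ref{prop:det} to $\Pd$ with $c=C_\nabla/2$, and use
\eqref{eq:perturb}. Both bounds are $O(r_n)$ uniformly over $\cH$. It remains to
compare $\Rp_{\alpha,p}(\bP_n,h)$ with $\Rp_{\alpha,p}(\Pd,h)$. The risk terms
differ by $O_p(r_n)$ uniformly, by \eqref{eq:dudley}. For the penalty terms we
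use $|x-y|\le y^{1-q}|x^q-y^q|$, valid for $x\ge0$ and $y>0$:
\begin{equation}\label{eq:penalty}
\alpha\bigl|\norm{\nabla h}_{\bP_n,q}-\norm{\nabla h}_{\Pd,q}\bigr|
\le C_\nabla^{1-q}\,\alpha\bigl|(\bP_n-\Pd)\norm{\nabla h}_*^q\bigr|.
\end{equation}

[Step 2] We replace the gradient norm by a difference quotient. For $z\in\cZ$
let
\[
s_h(z):=\alpha^{-1}\sup\{h(y)-h(z):y\in\cZ,\ \norm{y-z}<\alpha\}\in[0,L].
\]
This function is lower semicontinuous, hence Borel. Outside
$\partial_\alpha\cZ$, \eqref{eq:taylor} gives
$|s_h-\norm{\nabla h}_*|\le\CH\alpha^k$. The map $t\mapsto t^q$ is
$qL^{q-1}$-Lipschitz on $[0,L]$, so for all $h,g\in\cH$,
\begin{align*}
\bigl|s_h^q-\norm{\nabla h}_*^q\bigr|
&\le e:=qL^{q-1}\bigl(\CH\alpha^k+L\,\mathbf 1_{\partial_\alpha\cZ}\bigr),\\
\norm{\alpha s_h^q-\alpha s_g^q}_\infty&\le2qL^{q-1}\norm{h-g}_\infty.
\end{align*}
By the second line, the class $\{\alpha s_h^q:h\in\cH\}$ has entropy integral at
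most a constant times $\mathfrak C(\cH)$, uniformly in $\alpha$. It is bounded
by $\alpha L^q$. The first line and \eqref{eq:dudley} now give
\[
\bE\sup_{h\in\cH}\alpha\bigl|(\bP_n-\Pd)\norm{\nabla h}_*^q\bigr|
\le\bE\sup_{h\in\cH}\bigl|(\bP_n-\Pd)(\alpha s_h^q)\bigr|+2\alpha\,\Pd e
=O(r_n).
\]
Here $m(\alpha)\le m(K\alpha)$, because $L\ge C_\nabla$ and so $K\ge1$. Markov's
inequality and \eqref{eq:penalty} complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:risk2}}

Every $h\in\cH$ is $L$-Lipschitz on the open set $\Omega$, so
$\norm{\nabla h}_*\le L$ and
$|\Rp_{\alpha_n,p}(\bP_n',h)-R(\bP_n,h)|\le L(\alpha_n+\beta_n)$. Since
$\hat h_n'$ is a minimizer,
\[
\cE(\hat h_n')\le2\sup_{h\in\cH}|(\bP_n-\Pd)h|+2L(\alpha_n+\beta_n).
\]
Now apply \eqref{eq:sym} and Markov's inequality. \qed

\subsection{Details for Section~\ref{s:examples}}\label{s:details}

Here $q=3/2$ and $\varepsilon=1/6$. For $a=-1$ and $\alpha<1/2$, the set $E_a$
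contains $(0,\alpha/6]$. Adding a constant to a loss does not change
$\Delta_\alpha$, so \eqref{eq:lower} gives
\begin{equation}\label{eq:example}
\Delta_\alpha(\bP,h_-)\ge(\alpha/3)\,\bP((0,\alpha/6]).
\end{equation}
The interval $(0,\alpha_n/6]$ has $\Pd$-mass $(\alpha_n/3)^{1/2}$, and
$n\alpha_n^{1/2}\to\infty$. By Chebyshev's inequality, its $\bP_n$-mass is at
least half as large with probability tending to one. This proves
Example~\ref{ex:approx}.

For Example~\ref{ex:risk}, note that $R(\Pd,h_\pm)=0$. Once $\alpha_n<1/2$, the
constant displacement $U=1$ is feasible for $\Pd$, so
$\Rw_{\alpha_n,3}(\Pd,h_+)\ge\alpha_n$. By \eqref{eq:example},
$\Rw_{\alpha_n,3}(\Pd,h_-)\le\alpha_n-(\alpha_n/3)^{3/2}$. The two losses carry
the same penalty, so $\hat h_n=h_+$ whenever the sample mean is below $1/6$. By
the central limit theorem, the probability of this event tends to $1/2$. \qed

\end{document}
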